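# Why residual knockoffs work: a short proof of the validity of auto-regressive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoffs turn variable selection into a comparison between each covariate and a synthetic control. Blain et al. (2024) build these controls one column at a time, by adding shuffled residuals to the predictions of a regression. Their main theoretical result is that, for Gaussian data, this sampler approaches the correct conditional law in 2-Wasserstein distance. We derive the result from one deterministic inequality. For the sampling law analysed in the original proof, the argument takes a few lines, involves no matrix algebra and does without the Donsker assumption. The same inequality covers residuals taken from the training sample, where that assumption enters through a short coin-tossing argument. As a complement, we follow the error through a complete run of the algorithm.

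## 1. Introduction

In genomics and brain imaging, an analyst often needs to know which of many correlated measurements still inform on an outcome once the others are known. Model-X knockoffs (Candès et al., 2018) answer this question with a bound on the false discovery rate. The bound requires synthetic covariates that are exchangeable with the real ones, and constructing them calls for conditional laws that are rarely available.

Regression offers a practical substitute: predict a covariate from the others, then add the residual of another observation. This device has been used for knockoffs in genetics (He et al., 2021) and for variable importance (Chamma et al., 2023). Blain et al. (2024, Proposition 1) justify its sequential form for Gaussian covariates and consistent regressors from a Donsker class. Their proof combines a block-covariance computation, a coupling integrated over two independent observations, and a lemma on empirical processes indexed by random functions.

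The simplest related proof that we know is that of Reyero Lobo et al. (2025, Appendix C.2). It treats a single column and takes the residual from an independent observation, so it does not address the reuse of the training sample. Reyero Lobo et al. (2026, Theorem 4.2) use a similar coupling to compare two fitted samplers. These arguments pair two residuals of the same observation, an idea familiar from the residual bootstrap (Freedman, 1981).

We keep this pairing, but apply it at a fixed input, with a fixed regressor and an arbitrary source of residuals. The sampler and its target are then translates of two laws on the real line, and the triangle inequality compares them. Independent residuals and training residuals become two cases of the same bound.

Section 2 sets up the problem. Section 3 states the validity result and its extension to a complete run, and Section 4 gives examples that delimit them. The entire proof of the validity result is in Appendix A.

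## 2. Knockoff framework

**Notation.** We write $[p]=\{1,\dots,p\}$, and $X_{-j}$ for the vector $X$ without its $j$-th entry. Bold letters denote samples of $n$ rows, superscripts index rows, and functions act row by row. For a probability measure $Q$, $\|\cdot\|_Q$ is the norm of $L^2(Q)$. For $\mathbf u\in\mathbb R^n$, we put $\|\mathbf u\|_n^2=n^{-1}\sum_i(u^i)^2$.

The distance $W_2(\mu,\nu)$ is the infimum of $(\mathbb E|U-V|^2)^{1/2}$ over pairs with $U\sim\mu$ and $V\sim\nu$. It is a metric on the laws on $\mathbb R$ with finite variance. It satisfies the law of large numbers: the empirical law of an i.i.d. sample from such a $\mu$ converges to $\mu$ in $W_2$ almost surely (Bickel and Freedman, 1981, Section 8).

**Problem setup.** The rows of $\mathbf X$ are i.i.d. copies of a Gaussian vector $X\in\mathbb R^p$, whose covariance may be singular. The dimension $p$ is fixed and $n\to\infty$. Fitted functions are jointly measurable in the data and their argument.

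**Exact knockoffs.** The Sequential Conditional Independent Pairs (SCIP) algorithm of Candès et al. (2018) produces valid knockoffs $X^\star$. For $j=1,\dots,p$, it makes a fresh draw $X_j^\star$ from $P_j(Z_j)$, where

$$
Z_j=(X_{-j},X^\star_{1:j-1}),\qquad P_j(z)=\mathcal L(X_j\mid Z_j=z).
$$

Let $m_j(z)$ be the mean of $P_j(z)$. We check in Appendix A that one can take $m_j$ affine and $P_j(z)=\mathcal N(m_j(z),s_j^2)$, and we use these versions throughout. With $j$ fixed, $P$ denotes the law of $(X_j,Z_j)$, and $\mathbb P_n$ the empirical law of $n$ i.i.d. rows from $P$.

**Donsker classes.** For an i.i.d. sample of size $k$, let $\mathbb G_kf=\sqrt k\,(\mathbb P_kf-Pf)$. A class $\mathcal F\subset L^2(P)$ is $P$-Donsker if $\mathbb G_k$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit. Adjoining one square-integrable function preserves this property. We use only the tightness part of the definition, in its usual form of asymptotic equicontinuity (van der Vaart and Wellner, 1996, Section 2.1.2). For every $\eta>0$ there are $\delta>0$ and $N$ such that, in outer probability,

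$$
\Pr{}^{*}\Big(\sup_{f,f'\in\mathcal F,\ \|f-f'\|_P<\delta}|\mathbb G_k(f-f')|>\eta\Big)\le\eta\qquad\text{for all }k\ge N. \tag{1}
$$

## 3. Knockoff generation from residuals

### 3.1 Learning one conditional distribution

At step $j$, the algorithm of Blain et al. fits a regressor $f_j$ of $\mathbf X_j$ on the available columns $\mathbf Z_j$. It draws a uniform permutation $\sigma_j$ of the rows, independently of everything before, and returns

$$
\tilde{\mathbf X}_j=f_j(\mathbf Z_j)+\sigma_j\big(\mathbf X_j-f_j(\mathbf Z_j)\big). \tag{2}
$$

As in their proof, the knockoffs preceding step $j$ are taken to be exact, so that the training rows are i.i.d. from $P$. Section 3.2 removes this convention.

**Definition 1 (Consistency).** The regressor $f_j$ is consistent if $\mathbb E\|f_j-m_j\|_P^2\to0$.

**Definition 2 (Residual sampler).** Let $Q$ be a law on rows. With $f_j$ and $z$ held fixed, $\widehat P_j^Q(z)$ is the law of

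$$
f_j(z)+x'-f_j(z'),\qquad (x',z')\sim Q.
$$

Its error is $w_Q(z)=W_2\big(\widehat P_j^Q(z),P_j(z)\big)$.

The choice $Q=P$ takes the residual from an independent observation. This is the law $\widehat P_j$ defined in the proof of Blain et al. The choice $Q=\mathbb P_n$ describes (2) itself: given the sample and the fit, $\tilde X_j^i$ has law $\widehat P_j^{\mathbb P_n}(Z_j^i)$. We prove their result for both.

**Proposition 1 (Validity of auto-regressive sampling).** *Let $X$ be Gaussian, let $j\in[p]$, and let $f_j$ be consistent.*

*(a) We have $\|w_P\|_P\le2\|f_j-m_j\|_P$. In particular, $\mathbb E\|w_P\|_P^2\to0$.*

*(b) If $f_j$ takes its values in a fixed $P$-Donsker class $\mathcal F$, then $\|w_Q\|_{Q'}\to0$ in probability for all $Q,Q'\in\{P,\mathbb P_n\}$.*

By Markov's inequality, (b) gives

$$
W_2\big(\widehat P_j^Q(Z),\,P_j(Z)\big)\longrightarrow0\quad\text{in probability,}
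$$

whether $Z$ is a fresh input or a training input chosen at random. If the fit is symmetric in the rows, the same holds at any given training input.

The convergence in (b) also holds in mean square when $\mathcal F$ has a square-integrable envelope (Appendix A). Since $W_2^2$ is convex under mixtures, mean-square convergence carries over to the law of $\tilde X_j$ given $Z_j$ alone, with the training sample integrated out.

### 3.2 Generating all the columns

In a complete run, step $j$ fits $f_j$ and applies (2) with the generated inputs $\widehat{\mathbf Z}_j=(\mathbf X_{-j},\tilde{\mathbf X}_{1:j-1})$ in place of $\mathbf Z_j$. Its sampling law $\widehat P_j(z)$ is then the empirical law of the $n$ numbers $f_j(z)+X_j^k-f_j(\widehat Z_j^k)$. The following complement controls the errors inherited from earlier columns.

**Proposition 2 (Validity of a complete run).** *Let $X$ be Gaussian. Suppose that each $f_j$ satisfies one of the following conditions:*

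*(i) $\|(f_j-m_j)(\widehat{\mathbf Z}_j)\|_n\to0$ in probability;*

*(ii) $f_j$ is consistent and lies in a fixed $P$-Donsker class whose members share a Lipschitz constant.*

*Then the run can be coupled with an exact SCIP knockoff matrix $\mathbf X^\star$ for $\mathbf X$ so that, for every $j$, in probability,*

$$
\|\tilde{\mathbf X}_j-\mathbf X_j^\star\|_n\to0
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^nW_2^2\big(\widehat P_j(\widehat Z_j^i),P_j(\widehat Z_j^i)\big)\to0 .
$$

A bounded set of affine functions is an example of a class allowed in (ii). The first conclusion is the notion of closeness used by Fan et al. (2023, Condition 6) to study approximate knockoffs.

## 4. When residual sampling fails: three examples

These examples explain the form of the statements above. In each, $X\sim\mathcal N(0,I_2)$, so that $m_1=m_2=0$ and $P_j(z)=\mathcal N(0,1)$.

**Training residuals need more than consistency.** Let $f_1(X_2^i)=X_1^i$ for every $i$, and let $f_1$ vanish elsewhere. Then $\|f_1-m_1\|_P=0$, but all training residuals are zero. Hence $\widehat P_1^{\mathbb P_n}(z)$ is a point mass and $w_{\mathbb P_n}\ge1$. The Donsker assumption cannot simply be deleted from (b).

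**Mean-square convergence needs more than a Donsker class.** Put $u(z)=\Pr(X_2>z)$ and $F=(u\log(e/u))^{-1/2}$. The function $F$ is increasing. As $u(X_2)$ is uniform, $\mathbb EF(X_2)^2=\infty$, while $n^{-1/2}\max_iF(X_2^i)\to0$ in probability. The latter quantity is the supremum of $|\mathbb G_n|$ over the class $\{F\mathbf 1_{\{a\}}:a\in\mathbb R\}$, which is therefore Donsker.

Take $f_1=F\mathbf 1_{\{a\}}$ with $a=\max_iX_2^i$. This regressor is consistent, yet the residual of the maximizing row has infinite second moment. Thus $\mathbb E\|w_{\mathbb P_n}\|_P^2=\infty$.

**Generated knockoffs cannot freely replace exact ones.** Let $b^i=\mathbf 1\{|X_2^i|>1\}$, and choose $t^i\in[0,1/n)$ with $X_1^i-t^i\in\sqrt2\,b^i+n^{-1}\mathbb Z$. Set $f_1(\pm X_2^i)=t^i$, and $f_1=0$ elsewhere. This regressor is consistent. It belongs to the class of finitely supported functions with $\sum_z|f(z)|\le2$, which is Donsker because $|\mathbb G_n|\le2/\sqrt n$ on it almost surely. If row $i$ receives the residual of row $k$, then

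$$
\tilde X_1^i-X_1^i\in\sqrt2\,(b^k-b^i)+\mathbb Q .
$$

First take $f_2(x_1,\tilde x_1)=x_1\mathbf 1\{\tilde x_1-x_1\in\sqrt2\,\mathbb Z+\mathbb Q\}$. This fixed function vanishes $P$-almost everywhere, so it is consistent and forms a Donsker class by itself. On the generated rows its residuals are $X_2^i-X_1^i$, whose variance is 2 instead of 1. A complete run therefore needs an additional condition, such as those of Proposition 2.

Now take $f_2=0$, which by symmetry equals $\mathbb E[X_2^i\mid X_1^i,\tilde X_1^i]$. Then $\widehat P_2$ tends to $\mathcal N(0,1)$. However, the event $\tilde X_1^i-X_1^i\in\sqrt2+\mathbb Q$ has probability bounded away from zero for $n\ge2$, and on it $\mathcal L(X_2^i\mid X_1^i,\tilde X_1^i)$ is supported on $[-1,1]$. The target must thus be the SCIP law $P_j$, as in the original proof, and not the conditional law given imperfect knockoffs.

## 5. Discussion

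For the law $\widehat P_j$ studied by Blain et al., the whole proof consists of two observations: an uncorrelated Gaussian residual is independent of the inputs, and $W_2$ satisfies the triangle inequality. No inverse covariance, conditional variance formula, product-space integral or empirical process is involved. Gaussianity serves only to make the residual independent of the inputs. With finite variances, the argument therefore also gives the result of Reyero Lobo et al. (2025) for additive independent noise.

Training residuals require one more fact, namely that the regression error is small on the sample. Blain et al. appeal here to Lemma 19.24 of van der Vaart (1998). Its conclusion concerns the signed average of the error, whereas $W_2$ calls for the average of its square. Lemma 1 below obtains the latter directly from (1).

Like the original result, Propositions 1 and 2 concern a fixed dimension. They do not by themselves give control of the false discovery rate, which would require rates and assumptions on the knockoff statistics, as in Fan et al. (2023).

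## References

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics*, 9:1196–1217.

Blain, A., Reyero Lobo, A., Linhart, J., Thirion, B., and Neuvial, P. (2024). When knockoffs fail: diagnosing and fixing non-exchangeability of knockoffs. arXiv:2407.06892.

Candès, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B*, 80:551–577.

Chamma, A., Engemann, D. A., and Thirion, B. (2023). Statistically valid variable importance assessment through conditional permutations. *Advances in Neural Information Processing Systems*, 36.

Fan, Y., Gao, L., and Lv, J. (2023). ARK: robust knockoffs inference with coupling. arXiv:2307.04400.

Freedman, D. A. (1981). Bootstrapping regression models. *Annals of Statistics*, 9:1218–1228.

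Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Annals of Probability*, 12:929–989.

Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Annals of Mathematical Statistics*, 32:506–523.

He, Z. et al. (2021). Identification of putative causal loci in whole-genome sequencing data via knockoff statistics. *Nature Communications*, 12:3152.

Reyero Lobo, A., Neuvial, P., and Thirion, B. (2025). Conditional feature importance revisited: double robustness, efficiency and inference. arXiv:2501.17520.

Reyero Lobo, A., Thirion, B., and Neuvial, P. (2026). Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

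## Appendix A. Proof of Proposition 1

Only part (b) uses the following lemma. The fact is classical (compare van der Vaart and Wellner, 1996, Lemma 2.10.14), as is the use of random signs (Giné and Zinn, 1984). We give a direct proof.

**Lemma 1 (Error on the sample).** *Let $\mathcal F$ be $P$-Donsker and $m\in L^2(P)$. Let $f\in\mathcal F$ be random, with arbitrary dependence on the i.i.d. sample $Z^1,\dots,Z^n$. If $\|f-m\|_P\to0$ in probability, then $\|f-m\|_{\mathbb P_n}\to0$ in probability.*

*Proof.* Put $g=f-m$, $h=g-Pg$ and $v=\|h\|_{\mathbb P_n}^2$. Since $|Pg|\le\|g\|_P$, it suffices to show that $v\to0$ in probability. Choose $S\subset[n]$ by fair coin tosses, independently of the sample and of $f$, and let

$$
R=\frac1{\sqrt n}\sum_{i\in S}h(Z^i)-\frac1{\sqrt n}\sum_{i\notin S}h(Z^i).
$$

Given $S$, the rows in $S$ form an i.i.d. sample of size at most $n$. By (1) for $\mathcal F\cup\{m\}$, the first term exceeds $\eta$ in absolute value with probability at most $\eta+\Pr(\|g\|_P\ge\delta)+\Pr(|S|<N)$. The same bound holds for the second term. Hence $R\to0$ in probability.

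Given the sample and $f$, on the other hand, $R$ is a sum of constants with independent random signs. Its second moment is $v$ and its fourth moment is at most $3v^2$. The Paley–Zygmund inequality $\Pr(U\ge\frac12\mathbb EU)\ge(\mathbb EU)^2/(4\mathbb EU^2)$, applied to $U=R^2$, gives $R^2\ge v/2$ with conditional probability at least $1/12$. So for every $t>0$,

$$
\Pr(v>t)\le12\Pr(R^2>t/2)\longrightarrow0. \qquad\square
$$

*Proof of Proposition 1.* Suppose that $(X,X^\star_{1:j-1})$ is Gaussian, as it is for $j=1$. Let $m_j(Z_j)$ be the $L^2$ projection of $X_j$ on the affine functions of $Z_j$. The residual $X_j-m_j(Z_j)$ is jointly Gaussian with $Z_j$ and uncorrelated with it, hence independent of it. Call its law $\gamma_j=\mathcal N(0,s_j^2)$. Then $P_j(z)$ is $\gamma_j$ translated by $m_j(z)$. In particular, $X_j^\star$ is $m_j(Z_j)$ plus independent Gaussian noise, so $(X,X^\star_{1:j})$ is again Gaussian. This description therefore holds for every $j$.

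Put $g=f_j-m_j$ and fix $z$. For $(x',z')\sim Q$, let $\gamma_j^Q$ be the law of $x'-m_j(z')$, and write

$$
f_j(z)+x'-f_j(z')=\big[m_j(z)+x'-m_j(z')\big]+g(z)-g(z').
$$

The left side has law $\widehat P_j^Q(z)$, and the bracket has law $\gamma_j^Q$ translated by $m_j(z)$. By the triangle inequality,

$$
w_Q(z)\le|g(z)|+\|g\|_Q+W_2(\gamma_j^Q,\gamma_j). \tag{3}
$$

For $Q=P$ the last term is zero, and taking $L^2(P)$ norms proves (a).

For (b), take $L^2(Q')$ norms in (3). The terms $\|g\|_{Q'}$ and $\|g\|_Q$ tend to zero in probability by consistency and Lemma 1. For $Q=\mathbb P_n$, the law $\gamma_j^Q$ is the empirical law of $n$ i.i.d. draws from $\gamma_j$, so the last term tends to zero as well. $\square$

**Remark.** Suppose that $\mathcal F$ has an envelope $F\in L^2(P)$. Then $|g|\le F+|m_j|$, and $W_2(\gamma_j^Q,\gamma_j)\le\|x'-m_j(z')\|_Q+s_j$. By (3), $\|w_Q\|_{Q'}^2$ is at most a constant plus a sample mean of i.i.d. integrable variables. It is thus uniformly integrable, and (b) holds in mean square.

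## Appendix B. Proof of Proposition 2

We generate each permutation from the ranks of the noise used by SCIP. Coupling a permutation with an i.i.d. sample through ranks is a classical device (Hájek, 1961). All limits below are in probability.

**The coupling.** Suppose that $j-1$ columns of both $\tilde{\mathbf X}$ and $\mathbf X^\star$ have been built and that $f_j$ has been fitted. Draw $\boldsymbol\xi_j$ with i.i.d. $\gamma_j$ entries, independently of the past, and set

$$
\mathbf X_j^\star=m_j(\mathbf Z_j)+\boldsymbol\xi_j,\qquad
\boldsymbol\varepsilon_j=\mathbf X_j-m_j(\mathbf Z_j).
$$

Let $\sigma_j$ arrange the entries of $\boldsymbol\varepsilon_j$ in the same order as those of $\boldsymbol\xi_j$. If $s_j=0$, both vectors vanish and we draw $\sigma_j$ uniformly instead.

The ranks of $\boldsymbol\xi_j$ are uniform and independent of the past, which determines $\boldsymbol\varepsilon_j$. Hence $\sigma_j$ is uniform and independent of the past, and both algorithms have their prescribed laws.

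Monotone matching is optimal on the line, so $\|\sigma_j\boldsymbol\varepsilon_j-\boldsymbol\xi_j\|_n$ is the $W_2$ distance between the empirical laws of $\boldsymbol\varepsilon_j$ and $\boldsymbol\xi_j$. Each vector is an i.i.d. sample from $\gamma_j$, so this distance tends to zero.

**Propagation of the error.** Put $\boldsymbol\Delta_j=f_j(\widehat{\mathbf Z}_j)-m_j(\mathbf Z_j)$. The fitted residuals are $\boldsymbol\varepsilon_j-\boldsymbol\Delta_j$, whence

$$
\tilde{\mathbf X}_j-\mathbf X_j^\star=\boldsymbol\Delta_j-\sigma_j\boldsymbol\Delta_j+(\sigma_j\boldsymbol\varepsilon_j-\boldsymbol\xi_j). \tag{4}
$$

Assume inductively that $d_j=\sum_{l<j}\|\tilde{\mathbf X}_l-\mathbf X_l^\star\|_n\to0$, starting from $d_1=0$. Let $L$ be a Lipschitz constant for $m_j$ and, in case (ii), for the class containing $f_j$. Then

$$
\|\boldsymbol\Delta_j\|_n\le Ld_j+
\begin{cases}
\|(f_j-m_j)(\widehat{\mathbf Z}_j)\|_n&\text{in case (i)},\\
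\|(f_j-m_j)(\mathbf Z_j)\|_n&\text{in case (ii)}.
\end{cases}
$$

The last term tends to zero by assumption in case (i). In case (ii) it does so by Lemma 1, because the rows of $\mathbf Z_j$ are i.i.d. Equation (4) now gives $\|\tilde{\mathbf X}_j-\mathbf X_j^\star\|_n\to0$, which completes the induction.

**The conditional laws.** Pairing each fitted residual with the corresponding entry of $\boldsymbol\varepsilon_j$ gives, as in (3),

$$
W_2\big(\widehat P_j(z),P_j(z)\big)\le|(f_j-m_j)(z)|+\|\boldsymbol\Delta_j\|_n+W_2(\gamma_j^{\mathbb P_n},\gamma_j).
$$

Take the root mean square over $z=\widehat Z_j^1,\dots,\widehat Z_j^n$. The first term contributes at most $\|\boldsymbol\Delta_j\|_n+Ld_j$, so all three terms tend to zero. $\square$
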